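\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Homeostatically Regulated Wilson-Cowan Networks Can Approximate Any Slow Flow Just Past the Hopf Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Inhibitory homeostatic plasticity is meant to hold firing rates at a set point, yet in simulations it produces oscillations and chaos. We ask which dynamics it can produce near the set point in the Wilson-Cowan networks of Nicola, Hellyer, Campbell and Clopath, with identical nodes and symmetric excitatory coupling. If the largest eigenvalue of the connectome is below the Hopf value of a single node, every solution that stays close enough to the set point converges to it. Just above that value, every smooth flow on a torus is approximated on an attracting invariant torus of some network, as the slow evolution of the phase lags of a small oscillation. Only an unweighted, undirected, regular graph has to be chosen, and freezing the plastic weights sends this activity to an equilibrium. With a weighted connectome, the prescribed dynamics can also be made to emerge from a small Gaussian perturbation of the set point, of suitable size, with probability arbitrarily close to one. The results above the Hopf value require a sign condition on one cubic coefficient. We verify it for the published node parameters and every excitatory-to-inhibitory coupling strength.

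\section{Introduction}

Large populations of neurons often show activity that is both low dimensional and complicated. Nicola, Hellyer, Campbell and Clopath \cite{NHCC} proposed that homeostatic plasticity is a general source of such activity. They studied Wilson-Cowan nodes \cite{WC} whose inhibitory weights obey the rule of \cite{Vogels}, following the whole-brain model of \cite{Hellyer}. They derived the Hopf curve at which a single self-coupled node loses its set point. Beyond this curve they found period doubling, mixed-mode oscillations and chaos numerically, and their networks largely repeated the behavior of the single node.

Later work concentrated on synchrony. Nicola and Campbell \cite{NC} computed the master stability function for connectomes with constant row sums and related desynchronization to the second eigenvalue. Al-Darabsah, Campbell and Rahman \cite{ACR} showed that, for such connectomes with real spectrum and no delay, the first instability is the synchronous one. They found asynchronous cycles and tori in directed rings, but only synchronous behavior in undirected rings. These results leave the original question open: which low dimensional dynamics can homeostasis cause?

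For networks with more design freedom, universality theorems are known. Recurrent networks with signed weights and biases approximate any trajectory for a finite time \cite{FN}, and layered oscillator networks approximate input-output operators \cite{LRM}. Vakulenko and Radulescu \cite{VR} realized arbitrary vector fields on invariant manifolds of networks with adjustable signed, directed interactions, by a method that goes back to Pol\'a\v cik \cite{Pol}. Nijholt, Pereira, Queiroz and Turaev \cite{NPQT} obtained chaos in networks of identical cells by designing the diffusive coupling. The homeostatic model offers little of this freedom. Its nodes are fixed and have no biases, its long-range weights are nonnegative, and measured connectomes are essentially symmetric. Moreover, every network has exactly one equilibrium.

In this work we show that, among symmetric connectomes and near the set point, the single-node Hopf curve separates convergence from arbitrary dynamics. Below the curve, all sufficiently small motions decay (Theorem \ref{thm:below}). Just above it, the single node merely oscillates, but a regular graph of the same nodes can carry an approximation of any smooth flow in its slowly varying phase lags (Theorem \ref{thm:above}). With weighted connections this behavior can be made the likely outcome of a random perturbation of the set point (Theorem \ref{thm:emerge}). The last two results assume a sign condition on the node, which holds along the whole Hopf curve for the parameters of \cite{NHCC} (Proposition \ref{prop:Q}). The main step is to build a one-way amplifier out of reciprocal excitatory connections.

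\section{Materials and Methods}

\subsection{The Network}

The equations of \cite{NHCC} are, for $k=1,\dots,N$,
\begin{equation}\label{net}
\tau_1E_k'=-E_k+\phi\Big(\sum_jW^{EE}_{kj}E_j-W^I_kI_k\Big),\quad
I_k'=-I_k+\phi(\theta E_k),\quad
\tau_2{W^I_k}'=I_k(E_k-p).
\end{equation}
Throughout, $\phi(u)=1/(1+e^{-au})$, $a,\tau_1,\tau_2,\theta>0$ and $0<p<1/2$. The \emph{published parameters} are
\[
a=5,\qquad p=0.2,\qquad \tau_1=1,\qquad \tau_2=5,
\]
with $\theta$ free. A \emph{reciprocal connectome} is a symmetric nonnegative matrix $\bm W^{EE}$ with zero diagonal. The \emph{single node} is the case $N=1$ with self-coupling $W^E$.

Put $G=ap(1-p)$, $\bar I=\phi(\theta p)$ and $D=G\bar I^2/\tau_2$. Let $\bm w=G\bm W^{EE}$, with row sums $w_k$, and let $b_k=w_k+c_0$, where $c_0=(1-p)\ln\frac{1-p}{p}>0$. The substitution
\[
E_k=p(1+x_k),\qquad I_k=\bar I(1+y_k),\qquad W^I_k=\frac{p}{G\bar I}(b_k+v_k)
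\]
turns (\ref{net}) into
\begin{equation}\label{scaled}
\Psi(x_k+\tau_1x_k')=\sum_jw_{kj}x_j-b_ky_k-v_k-v_ky_k,\quad
y_k'=-y_k+S(x_k),\quad v_k'=D(1+y_k)x_k.
\end{equation}
Here
\begin{align*}
\Psi(q)&=\tfrac Gp\big(\phi^{-1}(p+pq)-\phi^{-1}(p)\big)=q+P_2q^2+P_3q^3+\cdots,\\
S(x)&=\phi(\theta p(1+x))/\bar I-1=\kappa\big(x-h_2x^2+\tfrac13h_3x^3+\cdots\big),
\end{align*}
and, with $\vartheta=ap\theta$,
\[
P_2=-\frac{1-2p}{2(1-p)},\quad P_3=\frac{1-3p+3p^2}{3(1-p)^2},\quad
\kappa=\frac{\vartheta}{1+e^\vartheta},\quad h_2=\frac\vartheta2\tanh\frac\vartheta2,\quad h_3=3h_2^2-\frac{\vartheta^2}4.
\]
We write $X_k=(x_k,y_k,v_k)$. The only equilibrium is the set point $X=0$.

\subsection{Invariant Manifolds}

Let $\T=\R/2\pi\mathbb Z$. A closed invariant $C^r$ submanifold $M$ of a flow $\Phi^t$ is \emph{$r$-attracting} if there is a continuous invariant splitting $TM\oplus E^s$ along $M$ with
\[
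\|D\Phi^t|_{E^s}\|\le Ce^{-\nu t},\qquad \|D\Phi^{-t}|_{TM}\|\le Ce^{\mu t}\quad(t\ge0),\qquad 0\le r\mu<\nu .
\]
It suffices to check the first bound on the quotient by $TM$. The same definition applies to diffeomorphisms. We use three facts.

\begin{itemize}
\item[(P1)] An $r$-attracting manifold is asymptotically stable. Every $C^r$-close system has a locally unique, $C^r$-close, $r$-attracting manifold, which is jointly $C^r$ in smooth families. Any given compact subset of the basin stays in the basin. Each point of the basin lies on the stable fiber of a point of the manifold, and that point depends continuously on the initial point and on the system \cite{Fen71,HPS}.

\item[(P2)] Consider a smooth system $\psi'=f(\psi,\xi)$, $\xi'=\Lambda g(\psi,\xi)$ with $\psi\in\T^n$. Suppose that $g$ vanishes on a smooth graph $\xi=\xi(\psi)$ along which $\partial_\xi g$ is Hurwitz. Then for large $\Lambda$ there is an $r$-attracting graph, and it converges in $C^r$ to $\xi(\psi)$ as $\Lambda\to\infty$ \cite{Fen79}.

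\item[(P3)] If $M_1$ is $r$-attracting and $M_2$ is $r$-attracting within $M_1$, then $M_2$ is $r$-attracting. To see this, add the two stable bundles and take the smaller $\mu$ and the smaller $\nu$.
\end{itemize}

\subsection{Statement of the Results}

Let $W_H$ be the Hopf value of the single node, called $W^E_{Hopf}(\theta)$ in \cite{NHCC}.

\begin{theorem}\label{thm:below}
Let $0\le W<W_H$ and $W_{\max}<\infty$. There are $\delta,\nu,C>0$, independent of $N$, with the following property. For every reciprocal connectome with largest eigenvalue at most $W$ and row sums at most $W_{\max}$, the set point is exponentially stable, and every solution with $\sup_{t\ge0}\|X(t)\|_\infty\le\delta$ satisfies $\|X(t)\|_2\le Ce^{-\nu t}\|X(0)\|_2$.
\end{theorem}

The results above $W_H$ involve a complex number $\Gamma$, given explicitly in terms of the node parameters by (\ref{Gamma}). We assume
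\begin{equation}\tag{Q}
\re\Gamma>0,\qquad \im\Gamma>0.
\end{equation}

\begin{theorem}\label{thm:above}
Assume (Q). There is $W_1>W_H$, depending only on the node parameters, such that for $W^E\in(W_H,W_1)$ the single node has a stable limit cycle $X_*(\Omega t)$ of period $2\pi/\Omega$. The cycle shrinks to the set point as $W^E\downarrow W_H$.

Fix such a $W^E$. Let $d,r\ge1$ and $\eps>0$, and let $F$ be any smooth vector field on $\T^d$. There is a connected simple graph, regular of some degree $K$, such that the network with weight $W^E/K$ on each edge has an $r$-attracting torus $\mathcal T$. In $C^r$ coordinates $(\psi,\chi)\in\T\times\T^d$ on $\mathcal T$,
\begin{equation}\label{target}
|\psi'-\Omega|<\eps,\qquad \chi'=\eta\big(F(\chi)+R(\psi,\chi)\big),\qquad \|R\|_{C^r}<\eps,
\end{equation}
for some $\eta\in(0,\eps)$. Furthermore:
\begin{itemize}
\item[(i)] On $\mathcal T$ every node is within $\eps$ of the cycle. There are nodes $k_0,\dots,k_d$ with $|X_{k_i}-X_*(\psi+\chi_i)|<\eps$, where $\chi_0=0$.
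\item[(ii)] If all weights $W^I_k$ are frozen at any point of $\mathcal T$, the activities $E_k,I_k$ converge to an equilibrium.
\item[(iii)] The synchronous cycle $X_k=X_*(\Omega t)$ is also asymptotically orbitally stable.
\end{itemize}
\end{theorem}

The rotating angle $\psi$ cannot be removed in general, since $F$ may have several nondegenerate zeros while the network has one equilibrium. The use of a torus is no restriction. A flow on a closed manifold can be embedded in some $\T^d$ and extended so that it strongly contracts the fibers of a tubular neighborhood, which makes the manifold $r$-attracting.

\begin{theorem}\label{thm:emerge}
Assume (Q), and let $W^E,d,r,\eps,F$ be as in Theorem \ref{thm:above}. There are a weighted reciprocal connectome with row sums at most $W^E$ and a number $\sigma\in(0,\eps)$ with the following properties. The network has an $r$-attracting torus $\mathcal T$ satisfying (\ref{target}), (i) and (ii), except that one node stays within $\eps$ of its set point instead of the cycle. If the $3N$ entries of $X(0)$ are independent centered Gaussians of variance $\sigma^2$, then $X(t)$ converges to $\mathcal T$ with probability greater than $1-\eps$.
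\end{theorem}

\begin{proposition}\label{prop:Q}
For the published parameters, (Q) holds for every $\theta>0$. For any other values of $a,p,\tau_1,\tau_2$, it holds for all sufficiently small and all sufficiently large $\theta$. Condition (Q) implies that the Hopf bifurcation is supercritical.
\end{proposition}

In \cite{NHCC}, supercriticality was proved at $\theta=0$ and observed numerically for $\theta>0$.

Section \ref{sec:single} treats the single node, and Section \ref{sec:dual} computes the interaction of two weakly coupled nodes. Section \ref{sec:N} proves the three theorems. The estimates for the published parameters are in Supplementary Section S1.

\section{Single Node Analysis}\label{sec:single}

\subsection{Local Analysis}

It is useful to separate the row sum $w$, which fixes $b=w+c_0$, from the gain $\mu$ of the excitatory feedback. Define
\[
Z_w(\lambda)=1+\tau_1\lambda+\frac{b\kappa}{1+\lambda}+\frac D\lambda,
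\qquad C_{\mu,w}(\lambda)=\lambda(1+\lambda)\big(Z_w(\lambda)-\mu\big).
\]
The characteristic equation of the single node is $C_{w,w}=0$. With $\beta=\mu-1$,
\[
C_{\mu,w}(\lambda)=\tau_1\lambda^3+(\tau_1-\beta)\lambda^2+(b\kappa+D-\beta)\lambda+D .
\]
By the Routh-Hurwitz criterion, this polynomial is Hurwitz exactly when
\begin{equation}\label{RH}
\beta<\tau_1\quad\text{and}\quad \beta+\frac{D\beta}{\tau_1-\beta}<\kappa(w+c_0).
\end{equation}
For $w\ge0$, this holds whenever $\beta\le0$. Now put $w=1+\beta$ in the second inequality. The left side minus the right side is convex in $\beta$, negative at $0$, and tends to $+\infty$ at $\tau_1$. It therefore has a unique zero $\beta_H\in(0,\tau_1)$, and this zero is simple. A pair of eigenvalues crosses the imaginary axis transversally at $w_H=1+\beta_H$, while the third eigenvalue stays negative. This is the Hopf point of \cite{NHCC}, so $W_H=w_H/G$. Since the right side of (\ref{RH}) increases with $w$,
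\begin{equation}\label{hur}
C_{\mu,w}\ \text{is Hurwitz whenever}\quad w\ge0,\quad \mu\le w,\quad \mu<w_H .
\end{equation}

From now on $\beta$, $b$ and $Z$ denote values at the Hopf point, and $s=i\omega$ is the critical eigenvalue with $\omega>0$. The equation $Z(s)=w_H$ gives
\begin{equation}\label{hopf}
b\kappa=\beta(1+\omega^2),\qquad D=\omega^2(\tau_1-\beta),\qquad Z'(s)=2\Big(\tau_1-\frac{\beta}{1+s}\Big).
\end{equation}
In particular, $Z'(s)$ lies in the open first quadrant. If $v$ is frozen at zero, the characteristic polynomial of the remaining two equations is
\begin{equation}\label{frozen}
\tau_1\lambda^2+(\tau_1-\beta)\lambda+\beta\omega^2,
\end{equation}
which is Hurwitz. Thus the instability needs the plasticity.

\subsection{The Cubic Coefficient}

At $w=w_H$, let $z$ be a normal form coordinate on the center manifold, so that $z'=sz-\ell z|z|^2+O(|z|^4)$ \cite{Kuz}. Write
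\[
x=z+\bar z+x_0|z|^2+(x_2z^2+\text{c.c.})+\cdots .
\]
Expand $y$ and $v$ in the same way, with coefficients $y_1,v_1$ in front of $z$. (In this subsection and in S1, subscripts denote harmonics.) Put $q_j=1+j\tau_1s$. The terms of orders one and two in (\ref{scaled}) give
\begin{equation}\label{coef}
\begin{gathered}
y_1=\frac{\kappa}{1+s},\qquad v_1=\frac Ds,\qquad x_0=-2\re y_1,\qquad y_0=\kappa(x_0-2h_2),\\
v_0=\beta x_0-2P_2|q_1|^2-by_0-2\re(v_1\bar y_1),\qquad v_2=\tfrac12v_1(x_2+y_1),\\
\big(w_H-Z(2s)\big)x_2=P_2q_1^2-\frac{b\kappa h_2}{1+2s}+\tfrac32v_1y_1 .
\end{gathered}
\end{equation}
Next collect the terms in $z|z|^2$, and use the second and third equations to eliminate the cubic coefficients of $y$ and $v$. The cubic coefficient of $x$ is multiplied by $Z(s)-w_H=0$. The terms containing $\ell$ sum to $-\ell Z'(s)$, and those containing $y_2$ cancel because $\bar v_1=-v_1$. Hence $\ell=\Gamma/Z'(s)$, where
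\begin{equation}\label{Gamma}
\begin{split}
\Gamma={}&3P_3|q_1|^2q_1+2P_2(q_1x_0+\bar q_1q_2x_2)+by_1\big(h_3-2h_2(x_0+x_2)\big)\\
&+v_1(2y_0+y_1x_0+\bar y_1x_2)+v_0y_1+v_2\bar y_1 .
\end{split}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:Q}]
Under (Q), both $\Gamma$ and $Z'(s)$ lie in the open first quadrant. So $\re\ell>0$, and the bifurcation is supercritical.

As $\theta\to0$ or $\theta\to\infty$, the numbers $\kappa,\kappa h_2,\kappa h_3,\beta$ tend to zero, and $u=\tau_1\omega$ has a positive limit. In the limit $w_H-Z(2s)=-\frac32iu$, and
\[
\frac{\Gamma}{1+u^2}=(1+iu)\Big(3P_3-\frac83P_2^2+\frac{4iP_2^2}{3u}\Big).
\]
The real part is $3P_3-4P_2^2=p/(1-p)>0$. The imaginary part is then at least $u(3P_3-\frac83P_2^2)>0$. The published parameters are treated in S1.
\end{proof}

\section{The Dual-Node Case: The Interaction Function}\label{sec:dual}

Assume (Q), and take $w=GW^E$ slightly above $w_H$. Write $X'=\bm f(X,\iota)$ for the single node with an input $\iota$ added to the right side of the first equation of (\ref{scaled}). Let $\Theta$ be the asymptotic phase on the basin of the cycle, with $\Theta(X_*(\psi))=\psi$. Let $x_*$ be the first component of $X_*$. The averaged effect of one node on another is described by the interaction function \cite{Kur,HI}
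\[
H(\chi)=\big\langle\zeta(\psi)\big(x_*(\psi+\chi)-x_*(\psi)\big)\big\rangle,\qquad
\zeta(\psi)=w\,d\Theta\big(\partial_\iota\bm f(X_*(\psi),0)\big).
\]
Brackets denote the mean over $\T$. We call a smooth function $H$ on $\T$ \emph{admissible} if:
\begin{itemize}
\item[(H1)] $H(0)=0$, and $H'(0)$, $H''(0)$ and $\langle H\rangle$ are positive;
\item[(H2)] the first Fourier coefficient of $H$ is nonzero;
\item[(H3)] $H$ has exactly two critical points, both nondegenerate;
\item[(H4)] there is a lag $\Delta_*$ with $H'(-\Delta_*)=0$ and $H'(\Delta_*)\ne0$.
\end{itemize}
At the lag $\Delta_*$, a reciprocal connection transmits small phase shifts in only one direction.

\begin{lemma}\label{lem:H}
For small $w-w_H>0$, the function $H$ is admissible and $H_q:=-\langle\zeta x_*\rangle$ is positive.
\end{lemma}

\begin{proof}
On the center manifold, $z'=\lambda z-\ell z|z|^2+O(|z|^4)$, where $\lambda$ and $\ell$ now depend on $w$. Put $\rho=(\re\lambda/\re\ell)^{1/2}$. In the coordinates $u=|z|/\rho$ and $\alpha=\arg z-(\im\ell/\re\ell)\ln u$,
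\[
u'=\rho^2(\re\ell)\,u(1-u^2)+O(\rho^3),\qquad \alpha'=\text{const}+O(\rho^3),
\]
with errors in $C^1$ near $u=1$. The cycle is $u=1+O(\rho)$. Its monodromy matrix, at any base point, is
\[
\mathrm{Id}+\frac{2\pi\rho^2}{\Omega}\big(\operatorname{diag}(-2\re\ell,0)+O(\rho)\big).
\]
The covector $d\Theta$ is fixed by this matrix and takes the value $\Omega$ on the vector field. So $d\Theta=d\alpha+O(\rho)$ in these coordinates. It also annihilates the third Floquet direction, which converges to the stable eigenvector of the set point.

With a suitable origin for $\psi$, it follows that as $w\downarrow w_H$,
\[
\rho\,d\Theta\to\frac{\im(\bar\ell e^{-i\psi}dz)}{\re\ell},\qquad \frac{x_*(\psi)}{\rho}\to2\cos\psi .
\]
Here $dz$ is the spectral coordinate of the eigenvalue $s$. The first limit is uniform. The second holds in $C^2$, by the differential equation for $X_*/\rho$. The linear transfer function from $\iota$ to $x$ is $1/(Z-w_H)$, and its residue at $s$ gives $dz(\partial_\iota\bm f)=1/Z'(s)$. Therefore, in $C^2$,
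\[
H(\chi)\to H_0(\chi)=w_H\frac{\im\big(\bar\ell(e^{i\chi}-1)/Z'(s)\big)}{\re\ell}
=w_H\frac{\re\Gamma\,\sin\chi+\im\Gamma\,(1-\cos\chi)}{|Z'(s)|^2\re\ell}.
\]
Similarly $H_q\to\langle H_0\rangle$. By (Q), $H_0$ is admissible. Admissibility is open in $C^2$ among functions that vanish at zero.
\end{proof}

\section{The Fully Coupled $N$-Node System}\label{sec:N}

\subsection{Below the Hopf Curve}

\begin{proof}[Proof of Theorem \ref{thm:below}]
All constants below depend only on $W$, $W_{\max}$ and the node parameters. Let $J$ be the Jacobian of (\ref{scaled}) at zero. Its operator norm on $\ell^2$ is bounded. Suppose that $(\lambda-J)(x,y,v)=f$, with $\re\lambda\ge0$ and $|\lambda|\le\|J\|+1$. Eliminating $y$ and $v$ gives $\|\bm C(\lambda)x\|_2\le C\|f\|_2$, where
\[
\bm C(\lambda)=\lambda(1+\lambda)(1+\tau_1\lambda-\bm w)+\lambda\kappa\operatorname{diag}(b_k)+D(1+\lambda).
\]
For $x\ne0$ we have $x^*\bm C(\lambda)x=\|x\|_2^2\,C_{\mu,w}(\lambda)$, with
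\[
\mu=\frac{x^*\bm wx}{\|x\|_2^2},\qquad w=\frac{\sum_kw_k|x_k|^2}{\|x\|_2^2}.
\]
Because $\bm w$ is symmetric and nonnegative, $\mu$ is real, $|\mu|\le w\le GW_{\max}$ and $\mu\le GW$. By (\ref{hur}) and compactness, $|C_{\mu,w}(\lambda)|$ has a positive lower bound. Thus $\|x\|_2\le C\|f\|_2$. The $y$ equation then bounds $y$, and the $x$ equation bounds $v$.

The resolvent of $J$ is therefore uniformly bounded on $\re\lambda\ge0$. By a Neumann series it is uniformly bounded on $\re\lambda\ge-2\nu$ for some $\nu>0$. A contour integral gives $\|e^{tJ}\|\le Ce^{-2\nu t}$. The nonlinear remainder has $\ell^2$ norm at most $C\|X\|_\infty\|X\|_2$ for small $\|X\|_\infty$, since $\bm w$ is bounded on both $\ell^2$ and $\ell^\infty$. Variation of constants and Gronwall's inequality finish the proof.
\end{proof}

\subsection{Reciprocal Phase Networks}

Let $H$ be admissible. A \emph{phase network} is a system
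\begin{equation}\label{phase}
m_k\psi_k'=\sum_{j\ne k}A_{kj}H(\psi_j-\psi_k),\qquad k=0,\dots,n,\qquad m_k>0,\quad A_{kj}=A_{jk}\ge0 .
\end{equation}
We regard it as a vector field on the torus of differences $\psi_k-\psi_0$. The \emph{mass} $m_k$ will become the relative size of a module of nodes.

A family of vector fields on tori \emph{realizes} a field $F$ on $\T^d$ if, for all $r$ and $\eps$, some member has an $r$-attracting graph over $d$ of its coordinates on which the induced field is within $\eps$ of $F$ in $C^r$. The graph may be the whole torus, so a family realizes its $C^\infty$ limits. By (P1) and (P3), realization is transitive: if one family realizes each member of a second, it realizes everything that the second does.

\begin{proposition}\label{prop:phase}
For every admissible $H$, the phase networks (\ref{phase}) realize every smooth vector field on every torus.
\end{proposition}

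This covers $H(\chi)=\sin(\chi-\alpha)+\sin\alpha$ for all $0<\alpha<\pi/2$, although for $\alpha=0$ every system (\ref{phase}) is a gradient flow. The proposition follows by transitivity from the next three lemmas.

Let $\mathcal F$ be the $C^\infty$ closure of the functions
\begin{equation}\label{conv}
f(\psi)=\frac1{2\pi}\int_\T g(\xi)H(\xi-\psi)\,d\xi,\qquad g\ \text{real and continuous}.
\end{equation}
This is a linear space containing every translate $H(\xi-\cdot)$. By (H1) and (H2) it also contains $1$, $\cos$ and $\sin$. A \emph{forced network} is a system on $\T^n$ of the form
\begin{equation}\label{forced}
m_k\psi_k'=f_k(\psi_k)+\sum_{j\ne k}A_{kj}H(\psi_j-\psi_k),\qquad f_k\in\mathcal F,
\end{equation}
with masses and weights as in (\ref{phase}). We obtain the forcing from a twisted state on a heavy ring; see \cite{WSG} for such states.

\begin{lemma}\label{lem:ring}
Phase networks realize every forced network.
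\end{lemma}

\begin{proof}
We may assume that $f_k$ is given by (\ref{conv}) with a density $g_k$. Take a large number $B$, then a large integer $L$, and put
\[
\Delta=\frac{2\pi}L,\qquad c=\frac{B\langle H\rangle}{H(\Delta)+H(-\Delta)},\qquad B_{kl}=\frac{g_k(l\Delta)+m_kB}{L}.
\]
These numbers are positive, by (H1) and the choice of $B$. Add oscillators $\xi_l$, $l\in\mathbb Z/L\mathbb Z$, of mass $m$. Join neighbors on this ring with weight $mc$, and join $\xi_l$ to $\psi_k$ with weight $B_{kl}$. As $m\to\infty$, the phase network converges to
\begin{align*}
\xi_l'&=c\big[H(\xi_{l+1}-\xi_l)+H(\xi_{l-1}-\xi_l)\big],\\
m_k\psi_k'&=\sum_lB_{kl}H(\xi_l-\psi_k)+\sum_jA_{kj}H(\psi_j-\psi_k).
\end{align*}
Measure all phases from $\xi_0$. The torus $\{\xi_l-\xi_0=l\Delta\}$ is invariant, and on it $\xi_0'=B\langle H\rangle$. The induced system is (\ref{forced}) with forcing
\begin{equation}\label{sum}
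\sum_lB_{kl}H(l\Delta-\psi_k)-m_kB\langle H\rangle .
\end{equation}
For fixed $B$, this converges to $f_k$ in $C^\infty$ as $L\to\infty$.

The normal eigenvalues have real parts $-c[H'(\Delta)+H'(-\Delta)](1-\cos j\Delta)$ for $1\le j<L$. The largest tends to $-B\langle H\rangle H'(0)/H''(0)$ as $L\to\infty$. For large $L$, the tangential rate is at most one plus the Lipschitz constant of (\ref{forced}), which does not depend on $B$. So the torus is $r$-attracting if first $B$ and then $L$ are large enough.
\end{proof}

The next lemma removes both reciprocity and positivity. A \emph{product network} is a system in which $\psi_k'$ is the sum of a forcing $f_k(\psi_k)$, $f_k\in\mathcal F$, and finitely many terms $g(\psi_k)\tilde g(\psi_j)$ with $j\ne k$ and $g,\tilde g\in\operatorname{span}\{\cos,\sin\}$. No relation between different equations is required.

\begin{lemma}\label{lem:relay}
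Forced networks realize every product network.
\end{lemma}

\begin{proof}
By (H2) and Riemann sums, $g(\psi_k)\tilde g(\psi_j)$ is a $C^\infty$ limit of finite sums of terms
\begin{equation}\label{term}
c\,H'(\xi_{\rm out}-\psi_k)\,H(\psi_j-\xi_{\rm in}),\qquad c\in\R\setminus\{0\}.
\end{equation}
Give each original oscillator mass one and forcing $f_k$. We produce each term (\ref{term}) with its own chain of relay oscillators.

\emph{Positions.} Choose $\xi_1=\xi_{\rm in},\xi_2,\dots,\xi_L=\xi_{\rm out}$, with $L\ge3$ and steps $\Delta_i=\xi_{i-1}-\xi_i$, so that
\[
\Delta_L=\Delta_*,\qquad \Pi=\prod_{i=2}^LH'(\Delta_i)\ \text{is nonzero and has the sign of }c .
\]
This is possible because $H'$ is positive near zero and negative somewhere. Use at most one step with $H'<0$ to fix the sign, and cover the remaining distance by small steps.

\emph{Weights.} Let $\rho$ be small and $\delta=\rho^{L+1}$. Join $\psi_j$ to relay $1$ with weight $A_0$, relay $i$ to relay $i+1$ with weight $A_i$, and relay $L$ to $\psi_k$ with weight $A_L$, where
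\[
A_0=\frac\rho\delta,\qquad A_i=\frac{\rho^{i+1}}{\delta^2}\quad(1\le i\le L-2),\qquad
A_{L-1}=\frac1{\rho\delta^2},\qquad A_L=\frac{c}{\Pi\delta}.
\]
All these weights are positive. Put $K_i=\rho^i/\delta^2$ for $i<L$ and $K_L=A_{L-1}$. Give relay $i$ the mass $K_i/\Lambda$ and the forcing $-K_i\sin(\cdot-\xi_i)$. Finally, whenever relay $i$ is joined to an oscillator by an edge of weight $A$, add $-AH(\xi_i-\cdot)$ to the forcing of that oscillator. A relay then exerts no net force when it is at its position $\xi_i$.

\emph{Equations.} Write the phase of relay $i$ as $\xi_i+\delta u_i$, and divide its equation by $K_i\delta$. The sine term gives $-u_i+O(\delta)$. The upstream edge gives $H(\psi_j-\xi_{\rm in})+O(\delta)$ for $i=1$, and $H'(\Delta_i)u_{i-1}+O(\delta)$ for $i\ge2$. For $i<L$, the downstream edge gives
\[
\frac{A_i}{K_i\delta}\Big[H(-\Delta_{i+1}+\delta u_{i+1}-\delta u_i)-H(-\Delta_{i+1}-\delta u_i)\Big].
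\]
If $i\le L-2$, this is $O(A_i/K_i)=O(\rho)$. If $i=L-1$, the bracket is $O(\delta^2)$ by (H4), so the term is $O(\rho^{-L}\delta)=O(\rho)$. For $i=L$, the downstream edge gives $O(A_L/(K_L\delta))=O(\rho)$. Thus
\begin{align*}
u_1'&=\Lambda\big[-u_1+H(\psi_j-\xi_{\rm in})+O(\rho)\big],\\
u_i'&=\Lambda\big[-u_i+H'(\Delta_i)u_{i-1}+O(\rho)\big],\qquad 2\le i\le L .
\end{align*}
The chain adds $O(A_0\delta)=O(\rho)$ to $\psi_j'$, and it adds $(c/\Pi)H'(\xi_{\rm out}-\psi_k)u_L+O(\delta)$ to $\psi_k'$. All errors are independent of $\Lambda$, and the bounds hold with any fixed number of derivatives for bounded $u$.

At $\rho=0$ the fast system has a unique equilibrium, at which $u_L=\Pi H(\psi_j-\xi_{\rm in})$. Its Jacobian is triangular with diagonal $-1$. By the implicit function theorem, for small $\rho$ there is a nearby smooth graph of equilibria with Hurwitz Jacobian. On it, the chain adds (\ref{term}) to $\psi_k'$ and nothing to the other equations, up to $O(\rho)$. Different chains do not interact when $\psi$ is fixed. Choose $\rho$ small, and apply (P2) to all the chains together.
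\end{proof}

The last step uses a fast hidden layer, as in \cite{VR}.

\begin{lemma}\label{lem:hidden}
Product networks realize every smooth vector field $F$ on $\T^d$.
\end{lemma}

\begin{proof}
Let $L_1,\dots,L_n$ be affine functions of $(\cos\psi_j,\sin\psi_j)_{j\le d}\in\R^{2d}$. The system
\[
\psi_k'=\sum_i(c_{ki}\cos\psi_k+\tilde c_{ki}\sin\psi_k)\sin\xi_i,\qquad
\xi_i'=\Lambda\big(-\sin\xi_i+L_i(\psi)\cos\xi_i\big)
\]
is a product network. Its fast equations have the equilibrium $\xi_i=\arctan L_i$, with eigenvalues $-\Lambda\sqrt{1+L_i^2}$. There $\sin\xi_i=\varsigma(L_i)$, where $\varsigma(u)=u/\sqrt{1+u^2}$.

For any bounded, nonconstant, smooth $\varsigma$, linear combinations of the functions $\varsigma(L)$, with $L$ affine, are $C^r$-dense on compact sets \cite{Hornik}. We can therefore make $\sum_ic_{ki}\varsigma(L_i)$ close to $F_k\cos\psi_k$, and $\sum_i\tilde c_{ki}\varsigma(L_i)$ close to $F_k\sin\psi_k$. The slow field is then $C^r$-close to $F$, and (P2) applies.
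\end{proof}

\subsection{Regular Graphs Above the Hopf Curve}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Choose $W_1$ so that Lemma \ref{lem:H} applies. We will decrease $W_1$ finitely many times, in ways that depend only on the node parameters. By Proposition \ref{prop:phase}, some phase network has an $r$-attracting graph over $\chi_i=\psi_i-\psi_0$, $1\le i\le d$, whose induced field is within $\eps/2$ of $F$. By (P1) we may take all $m_k$ and all $A_{kj}$, $j\ne k$, positive and rational. Let $Y$ be the vector field of this network on $\T^{n+1}$. Let $M\subset\T^{n+1}$ be the lift of the graph.

\emph{Step 1: weakly coupled modules.} Consider
\begin{equation}\label{mod}
X_k'=\bm f(X_k,\iota_k),\qquad \iota_k=\eta w\sum_{j\ne k}\frac{A_{kj}}{m_k}(x_j-x_k),\qquad k=0,\dots,n .
\end{equation}
At $\eta=0$ the product of the cycles is $(r+3)$-attracting. It persists as a torus $\mathcal T_\eta$, on which the phases $\psi_k=\Theta(X_k)$ satisfy
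\[
\psi_k'=\Omega+\eta V_k(\psi)+O(\eta^2),\qquad
V_k=\sum_j\frac{A_{kj}}{m_k}\zeta(\psi_k)\big(x_*(\psi_j)-x_*(\psi_k)\big).
\]
Let $\bm1=(1,\dots,1)$, and let $T_\alpha$ be translation by $\alpha\bm1$. The mean of $V$ over these translations is $Y$. Hence $\Omega\,\partial_{\bm1}U=Y-V$ has a smooth solution $U$. Replacing $\psi$ by $\psi+\eta U(\psi)$ gives
\begin{equation}\label{avg}
\psi'=\Omega\bm1+\eta Y(\psi)+O(\eta^2)\quad\text{in }C^r .
\end{equation}

Let $\Phi_Y$ be the time-one map of $Y$. In a frame rotating with speed $\Omega$, we see that the time-$1/\eta$ map of (\ref{avg}) is within $O(\eta)$ of $T_{\Omega/\eta}\Phi_Y$ in $C^r$. The torus $M$ is $r$-attracting for every map $T_\alpha\Phi_Y$, since the neutral direction $\bm1$ changes the tangential bound by at most a linear factor in time. These maps form a compact family. So for all small $\eta$, (P1) gives an $r$-attracting torus $\mathcal T$ of the time-$1/\eta$ map, and $\mathcal T\to M$ in $C^r$. The flow commutes with this map, so local uniqueness makes $\mathcal T$ invariant under the flow.

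In the coordinates $(\psi_0,\chi)$, equation (\ref{avg}) gives (\ref{target}) and (i) for system (\ref{mod}). The same argument applies to the circle of equal phases, which is attracting for $Y$ because $H'(0)>0$ and $A_{kj}>0$. By local uniqueness its continuation is the synchronous cycle. This gives (iii) for (\ref{mod}).

\emph{Step 2: the graph.} Choose $K_0>0$ so that all $K_{kj}=K_0A_{kj}/m_k$, $j\ne k$, are even integers. For a large even $K$, put $\eta=K_0/K$ and $K_{kk}=K-\sum_{j\ne k}K_{kj}$. Take modules whose sizes $N_k$ are proportional to $m_k$ and sufficiently large.

Since $N_kK_{kj}=N_jK_{jk}$, modules $k<j$ can be joined by a simple bipartite graph with degrees $K_{kj}$ and $K_{jk}$. For example, join vertex $i$ of module $k$ to the vertices $iK_{kj},\dots,(i+1)K_{kj}-1$ of module $j$, counted modulo $N_j$. Inside module $k$, use a simple $K_{kk}$-regular graph whose nontrivial eigenvalues have modulus at most $2\sqrt{K_{kk}-1}+1$. By Friedman's theorem, such graphs exist on every sufficiently large vertex set \cite{Friedman}.

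The resulting graph is connected and $K$-regular. The states that are constant on each module form an invariant subspace. On this subspace the network is exactly (\ref{mod}).

\emph{Step 3: perturbations within modules.} Along $\mathcal T_\eta$, the vectors with zero sum on every module form an invariant complement for the variational equation. On these vectors $\bm w$ has $\ell^2$ norm $O(K^{-1/2})$. Indeed, the graphs inside the modules contribute $O(K^{-1/2})$, and the remaining edges contribute $O(K^{-1})$.

On the complement, the variational equation is therefore a perturbation of identical $3\times3$ blocks with characteristic equation $C_{0,w_H}=0$. These blocks are Hurwitz by (\ref{hur}). The perturbation has operator norm at most
\[
C\big(w-w_H+\max|X_*|\big)+O(K^{-1/2}),
\]
where $C$ depends only on the node parameters. Decrease $W_1$ and take $K$ large. A quadratic Lyapunov function for the blocks then gives exponential decay at a rate independent of $K$. The tangential rates on $\mathcal T_\eta$ are $O(\eta)$. So $\mathcal T_\eta$ is $r$-attracting in $\R^{3N}$. By (P3), so are $\mathcal T$ and the synchronous cycle.

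\emph{Step 4: frozen weights.} By (\ref{frozen}), there is a small ball around zero in the $(x,y)$ plane, in a suitable Euclidean norm, on which the frozen node at $w=w_H$, $v=\iota=0$ is strictly contracting and points inward. This remains true for small $w-w_H$, $v$ and $\iota$. Decrease $W_1$ so that the cycle projects into the interior of the ball and its values of $v$ are small enough.

A frozen solution starting on $\mathcal T$ remains constant on modules. For small $\eta$, the product of the balls is forward invariant. The frozen system (\ref{mod}) contracts the maximum of the norms there, because the coupling has Lipschitz constant $O(\eta)$. Hence the solution converges to an equilibrium.
\end{proof}

\begin{corollary}\label{cor:chaos}
Assume (Q), and let $W^E\in(W_H,W_1)$ and $m\ge1$. Some network on a regular graph, with row sum $W^E$, has a compact attracting set on which an invariant $m$-dimensional bundle is uniformly expanded. In particular, every ergodic measure on this set has at least $m$ positive Lyapunov exponents. This persists under all sufficiently $C^1$-small perturbations of the network equations.
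\end{corollary}

\begin{proof}
Let $F$ contain, as a $1$-attracting manifold, the suspension of a hyperbolic toral automorphism with $m$ expanding directions. For small $\eps$, the phase network above has a hyperbolic attractor with $m$ expanding directions. Lifting to $\T^{n+1}$ adds one neutral direction. So the maps $T_\alpha\Phi_Y$ have a common trapping region, and on its maximal invariant set they have a dominated splitting with a uniformly expanded $m$-dimensional bundle. This property is open in $C^1$, so it holds for the time-$1/\eta$ map of (\ref{avg}) when $\eta$ is small. The directions normal to $\mathcal T_\eta$ are contracted. The property therefore holds in $\R^{3N}$, where it is again open.
\end{proof}

\subsection{Emergence from the Set Point}

To prove Theorem \ref{thm:emerge}, we add oscillators that steer the others into the basin and then cease to act. We use the following observation.

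\begin{itemize}
\item[(T)] Let $Q$ be a compact subset of the basin of an $r$-attracting manifold $M$ of a field $Y$ on a torus. A solution of $\psi'=Y(\psi)+u(t)$ converges to $M$ if it starts close enough to $Q$ and $\int_0^\infty|u|\,dt$ is small enough.
\end{itemize}
To see this, take a compact neighborhood of $Q\cup M$ in the basin, and a time $t_0$ at which the flow maps it into its interior. By Gronwall's inequality, the solution lies in this neighborhood at all multiples of $t_0$ and stays in a compact part of the basin. Its limit set is invariant for $Y$, and so lies in $M$.

A \emph{detuned network} is a phase network with a constant $\omega_k$ added to each $\psi_k'$. Only phase differences matter, so we may always take $\omega_k\ge0$. Densities on tori refer to normalized Lebesgue measure.

\begin{lemma}\label{lem:basin}
Let $H$ be admissible, and let $F,r,\eps$ and $C_*\ge1$ be given. Some detuned network with rational masses has an $r$-attracting graph whose induced field is within $\eps$ of $F$ in $C^r$, and whose basin has probability greater than $1-\eps$ whenever the initial phases are independent with densities at most $C_*$.
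\end{lemma}

\begin{proof}
By Lemmas \ref{lem:relay} and \ref{lem:hidden}, some forced network $\psi'=Y(\psi)$ on $\T^n$ has an $r$-attracting graph $M$ with induced field within $\eps/2$ of $F$. Fix $\psi^*\in M$.

\emph{Steering.} Let $\chi_{\max}$ be the maximum point of $H$, and put $\xi_k^*=\psi_k^*+\chi_{\max}$. Consider
\begin{equation}\label{steer}
u_k'=\Lambda\big[\cos\delta-\cos(u_k-\delta)\big],\qquad
\psi_k'=Y_k(\psi)+\Lambda B\big[H(\xi_k^*+u_k-\psi_k)-H(\xi_k^*-\psi_k)\big].
\end{equation}
This is a limit of forced networks in which new oscillators, with phases $\xi_k^*+u_k$, have masses tending to infinity. For small $\delta>0$ and large $\Lambda$, the graph $M\times\{u=0\}$ is $r$-attracting.

First omit $Y$. If $u_k(0)\in(2\delta-2\pi,0)$, then $u_k$ increases to zero exponentially. Using $u=u_k$ as time gives
\[
\frac{d\psi_k}{du}=B\,\frac{H(\xi_k^*+u-\psi_k)-H(\xi_k^*-\psi_k)}{\cos\delta-\cos(u-\delta)} .
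\]
The fraction extends smoothly to $u=0$, where it equals $-H'(\xi_k^*-\psi_k)/\sin\delta$. By (H3), for each $u\in(2\delta-2\pi,0]$ it has exactly two zeros in $\psi_k$, both simple. Indeed, two distinct points with the same value of $H$ lie on opposite monotone branches, and the length of the arc between them is monotone in that value. One zero is attracting, and at $u=0$ it equals $\psi_k^*$.

As $B\to\infty$, every solution that does not start at the repelling zero approaches and follows the attracting zero. Its final value therefore tends to $\psi_k^*$. By taking $\delta$ small and then $B$ large, we arrange that the final value of $\psi$ lies in the basin of $M$ for all initial points outside a set of arbitrarily small measure.

Now restore $Y$, and take one of these initial points. For large $t_0$ and then large $\Lambda$, $\psi(t_0/\Lambda)$ is close to that final value. The integral of the steering term after this time is small. By (T), the solution converges to $M\times\{0\}$. By Fatou's lemma, we can thus choose $\delta,B,\Lambda$ so that the basin contains a compact set $Q\subset\T^{2n}$ whose complement has measure less than $\eps/(2C_*^{2n+1})$.

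By (P1), the graph persists with $Q$ in its basin for a nearby forced network. We may also take its forcing terms to be finite sums (\ref{sum}), with $\Delta=2\pi/L$ so small that $H'(-\Delta)>0$.

\emph{Reference phases.} The constants in (\ref{sum}) are now allowed as detunings. To supply the phases $l\Delta$, use the chain
\[
\xi_0'=0,\qquad \xi_l'=\Lambda_1\big[H(\xi_{l-1}-\xi_l)-H(-\Delta)\big],\qquad 1\le l<L,
\]
and measure all phases from $\xi_0$. For fixed $\xi_{l-1}$, the $l$th equation has one hyperbolic sink and one hyperbolic source, by (H3). By induction on $l$, every solution converges to an equilibrium. All equilibria are hyperbolic, and only $\xi_l=l\Delta$ is stable. Its basin therefore has full measure. Choose a compact subset $Q_1$ of this basin whose complement has measure less than $\eps/(2C_*^L)$.

For initial points in $Q_1$ we have $\int_0^\infty|\xi_l-l\Delta|\,dt=O(1/\Lambda_1)$. For large $\Lambda_1$, the graph is thus $r$-attracting in the combined system, and (T) puts $Q\times Q_1$ in its basin. The combined system is a limit of detuned networks. To see this, give $\xi_l$ the mass $m^{L-l}$, give its edge to $\xi_{l-1}$ the weight $\Lambda_1m^{L-l}$, and let $m\to\infty$. By (P1) we can take $m$ finite and all masses rational.

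Membership in $Q$ depends on $2n+1$ initial phases, and membership in $Q_1$ depends on $L$ of them. Each fails with probability less than $\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:emerge}]
\emph{Step 1: one module.} Consider a complete graph on $m\ge2$ nodes, with equal weights and row sum $W^E$. Its nonsynchronous modes have gain $-w/(m-1)\in[-w,0)$. By (\ref{hur}) and compactness, we can decrease $W_1$ so that, for every $m$, these modes decay both at the set point and along the cycle.

The unstable manifold of the set point is then that of the single node. Apart from the origin, it lies in the basin of the cycle, because the bifurcation is supercritical. Let $\lambda$ be the unstable eigenvalue with positive imaginary part. The pair $\lambda,\bar\lambda$ is nonresonant. By Poincar\'e's linearization theorem, the unstable manifold has a parametrization $\mathcal P$, tangent to the eigenspace, with $\Phi^t\mathcal P(z)=\mathcal P(e^{\lambda t}z)$ for $z\in\mathbb C$.

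Put $t_j=2\pi j/\im\lambda$ and $\sigma_j=e^{-t_j\re\lambda}$. If $\Xi\in\R^{3m}$ has unstable spectral coordinate $z$, then
\begin{equation}\label{exit}
\Phi^{t_j}(\sigma_j\Xi)\to\mathcal P(z)\qquad(j\to\infty).
\end{equation}
Indeed, $\sigma_j\Xi$ and $\mathcal P(\sigma_jz)$ differ by a stable vector of size $O(\sigma_j)$ and a term of size $O(\sigma_j^2)$. Both solutions are $O(\sigma_je^{t\re\lambda})$ until a fixed time before $t_j$. Variation of constants and Gronwall's inequality show that their difference at that time tends to zero, which gives (\ref{exit}).

Let $\Xi$ be a standard Gaussian vector. Then $z$ is a nondegenerate planar Gaussian whose covariance is a fixed matrix divided by $m$. Write $z=e^{\lambda t+i\alpha}$, so that
\[
\Theta(\mathcal P(z))=\Theta(\mathcal P(e^{i\alpha}))+\Omega t .
\]
The joint density of $(t,\alpha)$ is at most $Cue^{-cu}$, where $u=me^{2t\re\lambda}$ and $C,c>0$ do not depend on $m$. The sum of this bound over any progression of times with step $2\pi/\Omega$ is uniformly bounded. So the phase $\Theta(\mathcal P(z))$ has density at most a constant $C_*$ that does not depend on $m$.

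\emph{Step 2: the connectome.} Apply Lemma \ref{lem:basin} with this $C_*$ and with $\eps/3$. After multiplying all masses and weights by a common factor, the masses are integers $m_k\ge2$. Let module $k$ have $m_k$ nodes, and add one further node, which we call quiet.

Join each node of module $k$ to each node of module $j\ne k$ with weight $\eta W^EA_{kj}/(m_km_j)$. Join it to the quiet node with weight $\eta W^E\omega_k/H_q$. Give the edges inside module $k$ equal weights, chosen to make the row sums $W^E$. For small $\eta$ this is a reciprocal connectome, and the row sum of the quiet node is $O(\eta)$.

At $\eta=0$ the quiet node is exponentially stable by (\ref{hur}). So the product of the module cycles, with the quiet node at zero, persists as an attracting torus $\mathcal T_\eta$. By local uniqueness, it consists of states that are constant on modules. On it the quiet node is $O(\eta)$. That node adds $-\eta w\omega_kx_k/H_q+O(\eta^2)$ to $\iota_k$, and hence adds $\eta\omega_k$ to the averaged phase equation.

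Step 1 of the proof of Theorem \ref{thm:above} now gives $\mathcal T$, (\ref{target}) and (i). It also shows that any given compact subset of the lifted basin of the detuned network lies in the basin of $\mathcal T$ for small $\eta$. Step 4 gives (ii), since the frozen quiet node has the Hurwitz polynomial $\tau_1\lambda^2+(\tau_1+1)\lambda+1+c_0\kappa$ at $\eta=0$.

\emph{Step 3: the probability.} Let $\Xi$ be a standard Gaussian vector in $\R^{3N}$. The phases $\Theta(\mathcal P(z_k))$ of the modules are independent, with densities at most $C_*$. They lie in the open basin of Lemma \ref{lem:basin} with probability greater than $1-\eps/3$.

By (\ref{exit}) and Fatou's lemma, we can fix $\sigma=\sigma_j<\eps$ so that the following event has probability greater than $1-2\eps/3$. At $\eta=0$, the solution starting at $\sigma\Xi$ converges to $\mathcal T_0$, and its asymptotic phase differences lie in that basin. For each such $\Xi$ and all small $\eta$, (P1) puts $\sigma\Xi$ on the stable fiber of a point of $\mathcal T_\eta$ with nearby phases. The solution therefore converges to $\mathcal T$. A second use of Fatou's lemma gives a small $\eta$ for which this has probability greater than $1-\eps$.
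\end{proof}

\section{Discussion}

Nicola et al.\ suggested that homeostatic plasticity can itself cause rich low dimensional activity. Under (Q), and in particular for their parameters and every $\theta>0$, the theorems make this suggestion precise. Symmetric networks can approximate any smooth flow in their slow phase lags, including robust chaos with arbitrarily many positive Lyapunov exponents. The firing rates can be kept as close to the set point as we wish, and the activity stops when the plasticity is frozen. By Theorem \ref{thm:below}, the single-node Hopf value is the exact threshold for such behavior near the set point.

The results also limit what can be inferred from one node or from the stability of synchrony. In Theorem \ref{thm:above}, the single node has a stable cycle and the synchronous solution of the network is stable. A master stability calculation would report only this, although the same network has the attracting torus $\mathcal T$.

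Several restrictions remain. The connectomes are designed and strongly modular, the prescribed flow is slow compared with the underlying rhythm, and we give no bounds on the size of the network. In Theorem \ref{thm:emerge}, the size $\sigma$ of the perturbation is chosen together with the network. Theorem \ref{thm:below} does not exclude large-amplitude attractors below the Hopf curve. Finally, the chaos of Corollary \ref{cor:chaos} is collective, and is different from the single-node mixed-mode chaos observed in \cite{NHCC}.

\section*{Supplementary Material}

\section*{S1: The Cubic Coefficient for Every $\theta>0$}

We prove (Q) for the published parameters. Here $\vartheta=\theta$, $P_2=-\frac38$, $3P_3=\frac{13}{16}$ and $D=0.16\bar I^2\in(0.04,0.16)$. Also $2.1<b-\beta<2.11$. In this section only, put
\[
q=1+s,\qquad n=1+\omega^2,\qquad \gamma=1-\beta,\qquad k=\kappa/n=\beta/b,\qquad g=\beta h_2 .
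\]

\subsection*{Ranges of the Parameters}

The minimum of $0.28(1+e^\theta)-\theta$ is $1.28+\ln0.28>0$, so $\kappa<0.28$. By (\ref{hopf}),
\[
\beta(n-0.28)<0.28\cdot2.11<0.591,\qquad \gamma\omega^2=D .
\]
If $\beta\ge0.7$, then $n>1.133$, which contradicts the first inequality. If $\omega^2\ge0.36$, then $\beta>5/9$, which also contradicts it. Hence
\[
\beta<0.7,\qquad \omega^2<0.36,\qquad k<\tfrac14,\qquad k<\beta/2,\qquad \gamma k<\tfrac18 .
\]
Since $\beta\le2.81\kappa$, $\kappa\le\theta e^{-\theta}$ and $h_2\le\theta/2$, we have
\[
g\le1.405\,\theta^2e^{-\theta}<0.8 .
\]
The inequality $\theta\le\sinh\theta$ gives $\theta^2/4\le h_2+h_2^2$. Therefore
\[
-\tfrac18\le2h_2^2-h_2\le h_3\le2h_2^2 .
\]

\subsection*{A Formula for $\Gamma$}

Put $C=\gamma+2s$. Equations (\ref{hopf}) and (\ref{coef}) give
\begin{gather*}
y_1=k\bar q,\qquad v_1=-\gamma s,\qquad x_0=-2k,\qquad y_0=-2\kappa(k+h_2),\\
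v_0=(\tfrac34+2g)n+2k\omega^2(\beta-\gamma),\qquad Z(2s)-w_H=\frac{3sC}{2(1+2s)} .
\end{gather*}
Define $A=A_0+A_1$ and $B=B_0+B_1$ by
\begin{align*}
A_0&=\tfrac38q(1+2s)+g\bar q=\tfrac38(1-2\omega^2)+g+i\omega(\tfrac98-g),\\
A_1&=\tfrac32\gamma ks(1+2s)\bar q/q=\tfrac32\gamma k\big[2\omega^4+i\omega(1+3\omega^2)\big]/n,\\
B_0&=\tfrac38(1+2s)+g=\tfrac38C+\tfrac38\beta+g,\\
B_1&=\tfrac34\gamma ksq/\bar q=\tfrac34\gamma k\big[-2\omega^2+i\omega(1-\omega^2)\big]/n .
\end{align*}
Then $x_2=2qA/(3sC)$. After substituting for $v_2$, the coefficient of $x_2$ in (\ref{Gamma}) is $-2\bar qB$. Thus
\begin{equation}\label{split}
\Gamma=\Gamma_0+\frac{4in}{3\omega}\,\frac{AB}{C},
\end{equation}
where the terms without $x_2$ give
\begin{align*}
\re\Gamma_0&=\tfrac{13}{16}n+\tfrac32k+\beta h_3+4gk+(\tfrac34+2g)\kappa+2\beta k^2\omega^2,\\
\frac{\im\Gamma_0}{\omega}&=\tfrac{13}{16}n+\tfrac32k-\beta h_3-4gk-(\tfrac34+2g)\kappa-2k^2\omega^2(\beta-\gamma)+\gamma\big(4\kappa h_2+\tfrac72\kappa k+2k^2\big).
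\end{align*}
The ranges above give $\frac32k\ge\frac34\kappa+2k^2\omega^2(\beta-\gamma)$ and $4k+2\kappa\le1.56$. Consequently
\begin{equation}\label{G0}
\frac{\re\Gamma_0}{n}\ge\frac{13}{16}-\frac\beta8+k(1.85+4.9g),\qquad
\frac{\im\Gamma_0}{\omega}\ge\frac{13}{16}n-g(2h_2+1.56).
\end{equation}

\subsection*{The Real Part}

Since $3\gamma-2\le\gamma^2$,
\[
\frac{\im(A_0\bar C)}{\omega}\le\tfrac38(3\gamma-2+4\omega^2)\le\tfrac38|C|^2 .
\]
The second expression for $B_0$ therefore gives
\[
\frac{4}{3\omega}\im\frac{A_0B_0}{C}\le\tfrac12(\tfrac98-g)+\tfrac12(\tfrac38\beta+g)=\frac9{16}+\frac{3\beta}{16}.
\]
For the remaining terms use $\gamma\le\gamma|1+2s|\le|C|$. This yields
\[
|A_1/C|\le\tfrac32k\omega,\qquad |A_0B_1/C|\le\tfrac34k\omega\sqrt n\,(\tfrac38+g).
\]
Also $|B|\le0.65+g$ and $\sqrt n\le1.17$. Hence
\[
\frac4{3\omega}\Big|\frac{A_1B+A_0B_1}{C}\Big|\le k(1.74+3.17g).
\]
Together with (\ref{split}) and (\ref{G0}), these bounds give
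\[
\frac{\re\Gamma}{n}\ge\frac14-\frac{5\beta}{16}>0 .
\]

\subsection*{The Imaginary Part}

Write $B=\frac38C+g+B_2$, where $B_2=\frac38\beta+B_1$. We have $\im B_2\ge0$ and
\[
2\re B_2-\frac{\im B_2}{\omega}=\frac34\Big(\beta-\gamma k\,\frac{1+3\omega^2}{n}\Big)\ge0 .
\]
So $0\le\arg B_2\le\arctan2\omega\le\arg C$. The numbers $A_0$, $A_1$ and $C$ lie in the first quadrant. It follows that $\re(AB_2/C)\ge0$ and $\re(A_1/C)\ge0$. Next,
\[
\re(A_0\bar C)-\tfrac14|C|^2=\gamma\big(\tfrac38-\tfrac34\omega^2+g-\tfrac14\gamma\big)+\omega^2\big(\tfrac54-2g\big).
\]
This is affine in $g$. For $0.3<\gamma<1$ and $\omega^2<0.36$, it is positive at $g=0$ and at $g=0.8$. Hence $\re(A_0/C)\ge\frac14$, and
\[
\re\frac{AB}{C}\ge\tfrac38\re A_0+\tfrac14g=\tfrac9{64}(1-2\omega^2)+\tfrac58g .
\]
Insert this into (\ref{split}), and use (\ref{G0}) and $n/\omega^2\ge34/9$:
\[
\frac{\im\Gamma}{\omega}\ge\frac{7n}{16}+\frac{3n}{16\omega^2}+g\Big(\frac{5n}{6\omega^2}-1.56-2h_2\Big)\ge1.14-g\big(\theta-\tfrac32\big).
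\]
For $\theta\le\frac32$ this is positive. For $\theta>\frac32$, the function $\theta^2(\theta-\frac32)e^{-\theta}$ has its maximum at $\theta=(9+\sqrt{33})/4$, where it is less than $0.75$. Thus
\[
\frac{\im\Gamma}{\omega}\ge1.14-1.405\cdot0.75>0 .
\]
This proves (Q) and completes the proof of Proposition \ref{prop:Q}. \qed

\end{document}
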